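# The limit law of the seamless-$L_0$ estimator for the accelerated failure time model beyond $\sqrt n$ active covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study global minimizers of Kaplan–Meier weighted least squares with the seamless-$L_0$ (SELO) penalty in the accelerated failure time (AFT) model, when $s$ of the $p$ covariates are active. We allow $s\log(ep/s)=o(n)$, with $\log p$ bounded by a small power of $n$. The covariates are sub-Gaussian and well conditioned, and the errors have bounded moments of every order. Censoring is independent of the covariates and the failure time, and the inverse probability of being uncensored has a bounded moment of some order above one. Under explicit tuning and signal conditions, we prove that SELO selects the true model and is asymptotically normal around a shifted centre, which we determine by a fixed-point equation. In nondegenerate cases the shift is negligible if and only if $s=o(\sqrt n)$, so $p/n\to0$ does not guarantee the usual oracle limit. A cross-fitted version of SELO removes the shift over the same range of dimensions, with no increase in asymptotic variance.

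**Keywords:** AFT model; Kaplan–Meier weights; seamless $L_0$; oracle property; bias correction

**Mathematics Subject Classification:** 62N02, 62E20, 62J07

## 1. Introduction

In survival studies with many covariates, a penalized estimator is expected to find the relevant variables and to have a normal limit centred at their true coefficients. This is the oracle property. Its second half depends on the behaviour of the unpenalized fit on the true model, and it becomes delicate when that model is large.

For the AFT model, a common loss is the Kaplan–Meier weighted sum of squares, whose fixed-dimensional theory is due to Stute [1, 2]. Huang et al. [3] combined it with the Lasso, Huang and Ma [4] with the bridge penalty, and Chai et al. [5] used it for inference on a few covariates of interest. Feng et al. [6] and Li et al. [7] obtained error bounds and support recovery for $L_0$ algorithms. The probabilistic results in [6] assume that the errors are independent of the weights. With synthetic responses in place of weights, Sun et al. [8] proved an oracle property under $p=o(\sqrt n)$, or after screening to such a dimension. Xu and Wang [9] applied the SELO penalty of Dicker et al. [10] to the weighted loss. Their Theorem 3.1 states selection consistency and asymptotic normality under $p/n\to0$, and they leave $p\gg n$ open. Their argument invokes Stute's limit theorems, which concern a fixed dimension.

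Outside survival analysis, $d$ regressors are known to be capable of creating a bias of order $d/n$ [11]. The closest result to ours is that of Chang et al. [12]. For misspecified least squares with independent uncensored observations, they identify the leading bias and obtain a normal limit after subtracting it, for $d=o(n^{2/3})$ up to logarithms. Fixed-point equations for inverse Gram matrices are classical in random matrix theory [13]. Niu et al. [14, 15] recently used them to analyse the bias caused by sampling the rows of a fixed matrix.

In this article we correct and extend the theorem of [9]. We assume sub-Gaussian covariates, errors with all moments, and independent censoring whose weights may be unbounded. We also need $s\log(ep/s)=o(n)$, $\log p=O(n^c)$ for a small $c$, and signals above the tuning level. Under these conditions we prove three results.

- Every global SELO minimizer selects the true model with probability tending to one, and we find its limit law. The centre is determined up to $o(n^{-1/2})$ throughout this range of $s$.
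- Under a nondegeneracy condition, the limit is centred at the true parameter exactly when $s=o(\sqrt n)$.
- A corrected SELO estimator has the oracle property, with Stute's variance, throughout the same range.

Section 2 defines the two estimators, and Section 3 states the theorems. Section 4 evaluates the bias in two examples, and Section 5 concludes. All proofs are in the Supplementary.

## 2. SELO estimation and its correction in the AFT model

The log failure times follow
$$T_i=\alpha^*+X_i^T\beta^*+\varepsilon_i=Z_i^T\theta^*+\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
where $Z_i=(1,X_i^T)^T$ has coordinates $0,\dots,p$. With $C_i$ the log censoring time, the data are $X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=I\{T_i\le C_i\}$. The triples $(X_i,T_i,C_i)$ are independent copies of $(X,T,C)$, whose law may depend on $n$.

Let $N(t)=\#\{i:Y_i\ge t\}$, and put
$$\hat G(t)=\prod_{i:\,Y_i\le t,\ \delta_i=0}\Big(1-\frac1{N(Y_i)}\Big),\qquad \hat w_i=\frac{\delta_i}{\hat G(Y_i-)}.$$
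In the absence of ties, $\hat w_i/n$ is the jump at $Y_i$ of the Kaplan–Meier estimator of the law of $T$. In particular $\hat w_i\ge\delta_i$ and $\sum_i\hat w_i\le n$. The SELO estimator $\hat\theta$ is a global minimizer of
$$\frac1{2n}\sum_{i=1}^n\hat w_i(Y_i-Z_i^T\theta)^2+\sum_{j=1}^pp_{SELO}(\theta_j),\qquad p_{SELO}(t)=\frac{\lambda}{\log2}\log\Big(\frac{|t|}{|t|+\tau}+1\Big).\tag{2.2}$$
This is the criterion of [9], normalized as in their proofs. Minimizers are chosen measurably, and are set to zero if none exists.

The bias of $\hat\theta$ arises because the weights depend on the errors and also enter the Gram matrix. The following procedure moves the weights into the response.

> **Algorithm of the corrected SELO estimator**
>
> Step 1. Split the sample into fixed halves $I_1,I_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.
>
> Step 2. Using $I_k$ alone, compute its weights $\hat w_i^{(k)}$ and its SELO estimator $\hat\theta^{(k)}$, for $k=1,2$.
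>
> Step 3. For $i\in I_k$, set $\hat T_i=Z_i^T\hat\theta^{(3-k)}$ and $\tilde Y_i=\hat T_i+\hat w_i^{(k)}(Y_i-\hat T_i)$.
>
> Step 4. Return a global minimizer $\tilde\theta$ of $(2n)^{-1}\sum_{i=1}^n(\tilde Y_i-Z_i^T\theta)^2+\sum_{j=1}^pp_{SELO}(\theta_j)$.

The same $\lambda$ and $\tau$ are used throughout. Step 3 augments the synthetic response of Koul et al. [16], in the spirit of Rubin and van der Laan [17]. The idea that a merely consistent cross-fitted pilot can suffice is familiar from randomized experiments [18].

## 3. Theoretical properties

Let $A=\{j:\beta_j^*\ne0\}$, $s=|A|\ge1$, $A_0=A\cup\{0\}$ and $d=s+1$. Write $\beta_{\min}=\min_{j\in A}|\beta_j^*|$ and $L=\log(np)$. Let $\bar F$, $\bar G$ and $\bar H=\bar F\bar G$ be the survival functions of $T$, $C$ and $Y$, and set
$$\Lambda=-\log\bar G,\qquad \pi=\bar G(T),\qquad V=Z_{A_0},\qquad \Sigma_0=E(VV^T).$$
For a unit vector $a\in\mathbb R^d$, let $\varphi_a=a^T\Sigma_0^{-1}V\varepsilon$. Stute's variance [2] can be written as
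$$\sigma_a^2=E\varphi_a^2+\int \operatorname{Var}(\varphi_a\mid T>t)\,\frac{\bar F(t)}{\bar G(t)}\,d\Lambda(t).\tag{3.1}$$
The centre of the limit law is given by
$$\Omega_n^{-1}=E(\omega VV^T),\qquad \omega=\frac{\pi}{\pi+V^T\Omega_nV/n},\qquad b_n=\Omega_nE(\omega V\varepsilon).\tag{3.2}$$
Lemma 6 shows that, for large $n$, there is exactly one solution with $\Sigma_0^{-1}\preceq\Omega_n\preceq2\Sigma_0^{-1}$. Thus $\theta^*_{A_0}+b_n$ is a population least squares coefficient in which long lifetimes are discounted by the weight $\omega$.

In the following conditions, $K$ and $q>1$ do not depend on $n$.

(A1) $C$ is independent of $(X,T)$, the functions $\bar F$ and $\bar G$ are continuous, and $E\pi^{-q}\le K$.

(A2) $E(u^TZ)^2\ge1/K$ and $E\exp\{(u^TZ)^2/K\}\le2$ for all unit vectors $u$.

(A3) $E(\varepsilon\mid X)=0$, $E(\varepsilon^2\mid X)\ge1/K$, and $\sup_nE|\varepsilon|^k<\infty$ for every $k$.

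(A4) $s\log(ep/s)=o(n)$ and $\log p=O(n^c)$, where $c=\{\min(q,2)-1\}/420$.

(A5) $\tau\sqrt{nd}\to0$, $n\lambda/L\to\infty$ and $\lambda/\beta_{\min}^2\to0$.

Condition (A1) allows unbounded weights. Its endpoint $q=1$ says that the true weight $\delta/\pi$ has bounded variance. Conditions (A2) and (A3) ask for lighter tails than [9], but they admit heteroscedasticity and normal, logistic or extreme value errors. Condition (A4) holds whenever $p=o(n)$, and it also permits $p\gg n$. For $p=o(n)$, the tuning in [9], namely $\lambda\sqrt{n/p}\to\infty$ and $\tau=O(p^{1/2}n^{-3/2})$, meets our bound on $\tau$ and all our lower bounds on $\lambda$.

**Theorem 3.1.** *Assume (A1)–(A5) and $n^2\lambda/s^2\to\infty$.*

(i) *With probability tending to one, (2.2) has a global minimizer, and every global minimizer satisfies $\{j\ge1:\hat\theta_j\neq0\}=A$.*

(ii) *For every deterministic sequence of unit vectors $a\in\mathbb R^d$,*
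$$\sqrt n\,\sigma_a^{-1}a^T(\hat\theta_{A_0}-\theta^*_{A_0}-b_n)\xrightarrow{D}N(0,1).$$

(iii) *We have $\|b_n\|=O(d/n)$ and, in Euclidean norm,*
$$b_n=-\frac1n\Sigma_0^{-1}E\Big\{(V^T\Sigma_0^{-1}V)\frac{V\varepsilon}{\pi}\Big\}+o(d/n).$$

*For the unpenalized weighted fit on $A_0$, parts (ii) and (iii) hold under (A1)–(A3) and $s=o(n)$ alone.*

**Corollary 3.2.** *Under the conditions of Theorem 3.1, $s=o(\sqrt n)$ implies*
$$\sqrt n\,\sigma_a^{-1}a^T(\hat\theta_{A_0}-\theta^*_{A_0})\xrightarrow{D}N(0,1).\tag{3.3}$$
*If $V^T\Sigma_0^{-1}V/d\to1$ in probability and $\mu_a=E(\varphi_a/\pi)$ is bounded away from zero, then $a^Tb_n=-(d/n)\{\mu_a+o(1)\}$, and (3.3) holds if and only if $s=o(\sqrt n)$.*

**Theorem 3.3.** *Assume (A1)–(A5) and $n^2\lambda/(sL^2)\to\infty$. Then the corrected estimator satisfies*

(i) $P(\{j\ge1:\tilde\theta_j\ne0\}=A)\to1$;

(ii) $\sqrt n\,\sigma_a^{-1}a^T(\tilde\theta_{A_0}-\theta^*_{A_0})\xrightarrow{D}N(0,1)$ *for every deterministic sequence of unit vectors $a$.*

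If $sL=O(n)$, the extra condition in Theorem 3.3 follows from (A5). An admissible $\lambda$ then exists as soon as $\beta_{\min}\gg\sqrt{L/n}$. For $p\ge n$, this is the usual signal order for uncensored data.

## 4. Examples

In both examples $\varepsilon\sim N(0,1)$ is independent of $X$, and $C$ is standard logistic. Thus $1/\pi=1+e^T$ is unbounded. We let $s\to\infty$.

### 4.1. Example I

Let $p=n^{10}$, $X\sim N(0,I_p)$, $\alpha^*=0$, $\beta_1^*=1$ and $\beta_j^*=(s-1)^{-1/2}$ for $2\le j\le s$. Then $T\sim N(0,3)$, and the censoring rate is 50%. For the contrast that extracts $\beta_1$,
$$\mu_a=E(X_1\varepsilon e^T)=e^{3/2}.$$
Theorem 3.1 admits a choice of $\lambda$ when $s=o(n^{2/3})$. In particular, if $s/\sqrt n\to r<\infty$, then
$$\sqrt n(\hat\theta_1-1)\xrightarrow{D}N(-re^{3/2},\sigma_a^2),$$
where $\sigma_a^2$ does not depend on $n$. Theorem 3.3 admits a choice of $\lambda$ for all $s=o(n/\log n)$, and gives $\sqrt n(\tilde\theta_1-1)\xrightarrow{D}N(0,\sigma_a^2)$.

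### 4.2. Example II

Let $p=2s=o(n)$, $\beta_j^*=1$ for $j\le s$, $\alpha^*=-\sqrt s$ and $u=\beta^*/\sqrt s$. Take $X=\zeta u+(I-uu^T)X'$, where $\zeta$ is a uniform random sign independent of $X'\sim N(0,I_p)$. Then
$$E(ZZ^T)=I,\qquad T=\sqrt s(\zeta-1)+\varepsilon\le\varepsilon,\qquad \|V\|^2\sim2+\chi^2_{s-1}.$$
The choices $\lambda=(p/n)^{1/4}$ and $\tau=p^{1/2}n^{-3/2}$ satisfy both our conditions and the tuning conditions of [9]. For the contrast $u^T\beta$,
$$\mu_a=E(\zeta\varepsilon e^T)=\tfrac12e^{1/2}(1-e^{-2\sqrt s}).$$
Hence $\sqrt n\,u^T(\hat\beta-\beta^*)\to-\infty$ in probability whenever $\sqrt n\ll s\ll n$. Therefore Theorem 3.1(ii) of [9], read as a root-$n$ normal limit for unit contrasts centred at the truth, does not hold throughout $p/n\to0$. Theorem 3.3 applies to this example for all $s=o(n)$.

## 5. Conclusions

Under the conditions of Section 3, SELO selects the correct AFT model even when $p\gg n$. The Kaplan–Meier weights can nevertheless shift its limit law by order $s/n$. Equation (3.2) determines this shift, and the corrected estimator removes it.

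Our results concern global minimizers with deterministic tuning. They do not show that coordinate descent finds these minimizers, and they do not cover cross-validation, variance estimation or covariate-dependent censoring. We have not tried to optimize the exponent in (A4).

## Supplementary

Throughout, (A1)–(A3) hold, $d=o(n)$, and $n$ is large. In the lemmas, (A4) and (A5) are assumed only where they are named. The symbol $\lesssim$ hides constants that do not depend on $n$. The letters $u,u'$ denote deterministic unit vectors. Put
$$x=\Sigma_0^{-1/2}V,\qquad w=\frac\delta\pi,\qquad \gamma=\frac{\min(q,2)-1}{30},\qquad B=\bar H(T)^{-1/2-\gamma}.$$
Then $E(xx^T)=I$ and $E(w^k\mid X,T)=\pi^{1-k}$. Under (A4), $L=O(n^{\gamma/14})$.

Since $\bar F(T)$ is uniform, Hölder's inequality gives
$$E\bar H(T)^{-r}\le\{E\bar F(T)^{-r(q+1)/q}\}^{q/(q+1)}\{E\pi^{-r(q+1)}\}^{1/(q+1)}\lesssim1$$
for each fixed $0<r<q/(q+1)$. The value $r=2\gamma+(1/2+\gamma)(1+2\gamma)$ lies in this range. As $\pi\ge\bar H(T)$ and $1+2\gamma\le q$, it follows that
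$$Ew^{2+2\gamma}+E(wB)^{1+2\gamma}\lesssim1.\tag{S.1}$$

Call a variable *tame* if each of its moments is bounded uniformly in $n$ and in any indices or unit vectors it involves. A *linear form* is a variable $\xi=v^TZ$ with deterministic $\|v\|\lesssim1$. Linear forms, $\varepsilon$, $\|x\|^2/d$ and finite products of tame variables are tame. If $g$ is independent of $Z$, then $g^TZ/\|g\|$ is tame conditionally on $g$. By (S.1) and Hölder's inequality,
$$E\big[\{w^{2+\gamma}+(wB)^{1+\gamma}\}|\zeta|\big]\lesssim1\qquad\text{for tame }\zeta.\tag{S.2}$$
In particular $w^2\zeta$ and $wB\zeta$ are uniformly integrable.

We use two standard inequalities.

**(F1)** Let a scalar $\xi$ and a vector $y\in\mathbb R^k$ have bounded sub-Gaussian norms, and let $k+t\le n$. The means of $n$ independent copies of $yy^T$ and of $\xi y$ each differ from their expectations by $\lesssim\sqrt{(k+t)/n}$ in operator norm, with probability at least $1-2e^{-t}$. With the same probability, $\|y\|^2\lesssim k+t$. These bounds follow from Bernstein's inequality and a net of the sphere [19, Chapters 2 and 4].

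**(F2)** If $U_i$ are i.i.d. vectors with $\|U_i\|\le M$, then with probability at least $1-e^{-t}$,
$$\Big\|\sum_i(U_i-EU_i)\Big\|\lesssim(nE\|U_1\|^2)^{1/2}+\{nt\sup_uE(u^TU_1)^2\}^{1/2}+Mt.$$
This is Talagrand's inequality [20, Chapter 12].

Four lemmas lead to Theorem 3.1(i). The first is a deterministic comparison of the kind developed for concave penalties in [21].

**Lemma 1.** Let $\theta^\circ$ be supported on $A_0$. Suppose $\ell(\theta^\circ+v)=\ell(\theta^\circ)-g^Tv+v^T\Gamma v/2\ge0$ for all $v$, and that for some $\kappa>0$:

(a) $v^T\Gamma v\ge\kappa\|v\|^2$ whenever $v$ has at most $3d+2\ell(\theta^\circ)/\lambda$ nonzero entries;

(b) $12\tau^2\max_j\Gamma_{jj}<\lambda$;

(c) $\max_{j\notin A_0}g_j^2\le\kappa\lambda/4$ and $\kappa m^2\ge64\lambda$, where $m=\min_{j\in A}|\theta_j^\circ|$.

Then $Q(\theta)=\ell(\theta)+\sum_{j\ge1}p_{SELO}(\theta_j)$ has a global minimizer. Every such minimizer $\theta$, with selected set $\hat A$, satisfies
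$$\frac\kappa8\|\theta-\theta^\circ\|^2+\frac\lambda4|\hat A\triangle A|\le\frac{\|g_{A_0}\|^2}{\kappa}+\frac{\kappa s\tau^2}{128}.\tag{S.3}$$

*Proof.* The penalty is at most $\lambda$, and it is at least $\lambda/2$ for $|t|\ge\tau$. On the set $\{Q\le Q(\theta^\circ)\}$, at most $2s+2\ell(\theta^\circ)/\lambda$ slopes therefore have size at least $\tau$. The other slopes are bounded, so (a) shows that this set is compact. Hence a minimizer $\theta$ exists.

For $t>0$,
$$p'_{SELO}(t)=\frac{\lambda\tau}{(2t+\tau)(t+\tau)\log2}\le\frac{\lambda\tau}{t^2},\qquad p''_{SELO}(t)=-\frac{\lambda\tau(4t+3\tau)}{(2t+\tau)^2(t+\tau)^2\log2}.$$
On $(0,\tau]$ the second derivative is at most $-\lambda/(12\tau^2)$. By (b), no slope of a minimizer has size in this interval. Thus (a) applies to $v=\theta-\theta^\circ$. Using $|g_jv_j|\le\kappa v_j^2/4+g_j^2/\kappa$ and (c), we get
$$0\ge Q(\theta)-Q(\theta^\circ)\ge\frac\kappa4\|v\|^2-\frac{\|g_{A_0}\|^2}\kappa+\frac\lambda4|\hat A\setminus A|+\sum_{j\in A}\{p_{SELO}(\theta_j)-p_{SELO}(\theta_j^\circ)\}.$$

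For $j\in A$, consider $\kappa v_j^2/8+p_{SELO}(\theta_j)-p_{SELO}(\theta^\circ_j)$. If $|v_j|\ge m/2$, which includes the case $\theta_j=0$, this is at least $\lambda$. Otherwise the bound $p'_{SELO}(m/2)\le\kappa\tau/16$ shows that it is at least $\kappa v_j^2/8-\kappa\tau|v_j|/16\ge-\kappa\tau^2/128$. Summing over $j$ gives (S.3). □

**Lemma 2.** There are constants $\kappa,c'>0$ with the following property. Any given principal submatrix of $n^{-1}\sum_i\delta_iZ_iZ_i^T$ of order $o(n)$ has smallest eigenvalue at least $\kappa$, with probability at least $1-2e^{-c'n}$.

Under (A4) and (A5), conditions (a) and (b) of Lemma 1 hold with probability tending to one, provided $\ell(\theta^\circ)=O_p(1)$ and $\Gamma$ is $n^{-1}\sum_i\hat w_iZ_iZ_i^T$ or $n^{-1}\sum_iZ_iZ_i^T$.

*Proof.* For $\xi=u^TZ$, the Cauchy–Schwarz inequality and (S.2) give
$$E(\delta\xi^2)=E(\pi\xi^2)\ge(E\xi^2)^2/E(\xi^2/\pi)\gtrsim1.$$
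The first claim follows by applying (F1) to subvectors of $\delta Z$, with $t=c'n$.

Choose $r_n\to\infty$ with $r_nL/(n\lambda)\to0$, and let $k=\min\{p+1,3d+\lceil r_n/\lambda\rceil\}$. Then $\log\binom{p+1}k\le k\log(ep/s)=o(n)$. Both choices of $\Gamma$ dominate $n^{-1}\sum_i\delta_iZ_iZ_i^T$, so a union bound gives (a). Finally, $\max_j\Gamma_{jj}\le\max_{i,j}Z_{ij}^2=O_p(L)$ and $\tau^2L=o(\lambda)$, which gives (b). □

Define $\eta(t)=\bar G(t)/\hat G(t-)-1$ and $\eta_i=\eta(Y_i)$, so that $\hat w_i=w_i(1+\eta_i)$. The censoring martingales are
$$M_i(t)=I\{Y_i\le t,\delta_i=0\}-\int_{-\infty}^tI\{Y_i\ge y\}\,d\Lambda(y).$$

**Lemma 3.** Uniformly over $t\le Y_{(n)}=\max_iY_i$, the quantities $1+\eta(t)$, $\{1+\eta(t)\}^{-1}$ and $n\bar H(t)/N(t)$ are $O_p(1)$, and
$$|\eta(t)|\le O_p(1)\min\{1,n^{-1/2}\bar H(t)^{-1/2-\gamma}\}.$$
Consequently, uniformly in $i$,
$$w_i|\eta_i|\le O_p(n^{-1/2})\,w_iB_i,\qquad w_i\eta_i^2\le O_p(n^{-(1+\gamma)/2})\,(w_iB_i)^{1+\gamma}.\tag{S.4}$$

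*Proof.* Let $U=\hat G/\bar G$, stopped at $Y_{(n)}$. By [22, Section 3.2],
$$1-U(t)=\sum_i\int_{-\infty}^t\frac{U(y-)}{N(y)}\,dM_i(y).$$
So $U$ is a nonnegative local martingale starting at one, and $P(\sup U>z)\le1/z$. The same bound holds for $\hat F/\bar F$, where $\hat F$ is the Kaplan–Meier estimator of $\bar F$.

The distribution-free linear bound for the empirical distribution function [23] states that $\sup_{t\le Y_{(n)}}n\bar H(t)/N(t)=O_p(1)$. Since $\hat F(t-)\hat G(t-)=N(t)/n$,
$$1+\eta(t)=\frac1{U(t-)}=\frac{\hat F(t-)}{\bar F(t)}\cdot\frac{n\bar H(t)}{N(t)}.$$
This proves the three $O_p(1)$ bounds.

Now insert the predictable factor $I\{U(y-)\le z,\ n\bar H(y)\le zN(y)\}$ into the stochastic integral, and call the result $J(t)$. For large $z$, $J=1-U$ with probability as close to one as desired. The predictable variation of $J$ at $t$ is at most
$$\frac{z^3}n\int_{-\infty}^t\frac{d\Lambda}{\bar H}\le\frac{z^3}{n\bar H(t)}.$$
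Doob's inequality on the sets $\{2^{-k}\le\bar H\le2^{1-k}\}$ gives
$$E\sup_t\bar H(t)^{1+2\gamma}J(t)^2\lesssim \frac{z^3}n\sum_{k\ge1}2^{-2\gamma k}.$$
As $\eta(t)=\{1-U(t-)\}/U(t-)$, the bound on $\eta$ follows. For (S.4), use $\min(1,y)^2\le y^{1+\gamma}$ and $w\le w^{1+\gamma}$. □

**Lemma 4.** Assume (A4), and let $\xi_0,\dots,\xi_p$ be linear forms.

(a) If $(Z_i,U_i)$ are i.i.d., $U_i\in\mathbb R^k$ and $\sup_uE|u^TU|^{2+\gamma}\lesssim1$, then
$$\max_j\Big\|\frac1n\sum_i\xi_{ij}U_i-E(\xi_jU)\Big\|=O_p\big(\sqrt{(k+L)/n}\big).$$

(b) We have $\|n^{-1}\sum_i\hat w_ix_i\varepsilon_i\|=O_p(\sqrt{d/n})$, and
$$\max_j\Big|\frac1n\sum_i\hat w_i\xi_{ij}\varepsilon_i\Big|=O_p\Big(\sqrt{\tfrac Ln}\Big),\qquad \max_j\Big\|\frac1n\sum_i\hat w_i\xi_{ij}x_i-E(\xi_jx)\Big\|=O_p\Big(\sqrt{\tfrac{d+L}n}\Big).$$

*Proof.* (a) Minkowski's inequality gives $E\|U\|^{2+\gamma}\lesssim k^{1+\gamma/2}$, and Hölder's gives $\sup_uE(\xi_ju^TU)^2\lesssim1$. Set $\xi_{ij}U_i$ to zero unless
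$$\|U_i\|\le\sqrt k\,n^{2/(4+\gamma)}\quad\text{and}\quad|\xi_{ij}|\le K'\sqrt L.$$
For a large constant $K'$, these restrictions fail with probabilities $o(1/n)$ and at most $2e^{-3L}$, respectively. So, with probability tending to one, no term is changed. By Cauchy–Schwarz, the expectations change by $o(n^{-1/2})$ in norm. Apply (F2) with $t=2L$ and take a union bound over $j$. The last term in (F2) is $\lesssim\sqrt k\,n^{2/(4+\gamma)}L^{3/2}\lesssim\sqrt{nk}$.

(b) With $w_i$ in place of $\hat w_i$, the first bound follows from its second moment. The other two follow from (a), with $U=w\varepsilon$ and $U=wx$.

It remains to bound the terms containing $w_i\eta_i$. For the first two sums, use (S.4), (S.2) and $\max_{i,j}|\xi_{ij}|=O_p(\sqrt L)$. For the last, (S.4) and Hölder's inequality with $r=1+1/\gamma$ give the bound
$$O_p(n^{-1/2})\Big\{\frac1n\sum_i(w_iB_i\|x_i\|)^{1+\gamma}\Big\}^{1/(1+\gamma)}\max_j\Big\{\frac1n\sum_i|\xi_{ij}|^r\Big\}^{1/r}.$$
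The middle factor is $O_p(\sqrt d)$. The last factor is $O_p(1)$, by truncation at $K'\sqrt L$ and Hoeffding's inequality, because $L^{r+1}=o(n)$. □

**Proof of Theorem 3.1(i).** Choose the linear forms
$$\xi_j=(\Sigma_0^{-1}V)_j\quad(j\in A_0),\qquad \xi_j=Z_j-E(Z_jx^T)\,x\quad(j\notin A_0).$$
Consider a least squares loss $\ell$ with weights $W_i$ and responses $Z_i^T\theta^*+\nu_i$. Let $\theta^\circ$ be its minimizer among vectors supported on $A_0$. Put $g=-\nabla\ell(\theta^\circ)$ and $\Delta^\circ=\Sigma_0^{1/2}(\theta^\circ-\theta^*)_{A_0}$. The normal equations give
$$\frac1n\sum_iW_i\xi_{ij}\nu_i-\Big\{\frac1n\sum_iW_i\xi_{ij}x_i-E(\xi_jx)\Big\}^T\Delta^\circ=\begin{cases}\theta^\circ_j-\theta^*_j,&j\in A_0,\\ g_j,&j\notin A_0.\end{cases}\tag{S.5}$$

Take $W_i=\hat w_i$ and $\nu_i=\varepsilon_i$. Lemmas 2 and 4 give $\|\Delta^\circ\|=O_p(\sqrt{d/n})$. They also show that (S.5) is $O_p(\sqrt{L/n}+d/n)=o_p(\sqrt\lambda)$, uniformly in $j$. Together with (A5), this verifies condition (c) of Lemma 1.

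By Lemma 3, $\ell(\theta^\circ)\le\ell(\theta^*)=O_p(1)$, so Lemma 2 supplies (a) and (b). Since $g_{A_0}=0$ and $s\tau^2=o(\lambda)$, (S.3) shows that, with probability tending to one, every minimizer satisfies
$$\hat A=A,\qquad\|\hat\theta-\theta^\circ\|\le\sqrt s\,\tau/4=o(n^{-1/2}).\tag{S.6}$$
□

The limit law needs three more lemmas. The first is a version of Stute's central limit theorem for triangular arrays.

**Lemma 5.** Let $\varphi=u^Tx\,\varepsilon$, $m(y)=E(\varphi\mid T>y)$ and $\psi_i=\varphi_i-\int(\varphi_i-m)\bar G^{-1}dM_i$. Then
$$n^{-1/2}\sum_i\hat w_i\varphi_i=n^{-1/2}\sum_i\psi_i+o_p(1).$$
The $\psi_i$ are i.i.d. and centred, with $E|\psi_i|^{2+\gamma}\lesssim1$. Their variance is (3.1) with $\varphi$ in place of $\varphi_a$, and is at least $1/K$.

*Proof.* Include all $(X_i,T_i)$ in the initial $\sigma$-field. By (A1), the $M_i$ remain orthogonal martingales, which gives the mean and variance. The lower bound comes from (A3).

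For $k\ge2$,
$$E\{\bar G(Y)^{-k}\mid X,T\}=\pi^{1-k}+\int_\pi^1z^{-k}dz\le2\pi^{1-k}.$$
The variable $m^*=\sup_{y\le T}|m(y)|$ is at most $(E|\varphi|^k)^{1/k}\bar F(T)^{-1/k}$ for every $k\ge1$, so it is tame. The moment bound follows from $|\psi|\le|\varphi|+2(|\varphi|+m^*)/\bar G(Y)$. The same moments give $\max_i|\varphi_i|/\bar G(Y_i)=o_p(\sqrt n)$.

We use Efron's redistribution of mass [24]. The weight $I\{C_i>t\wedge T_i\}/\hat G(t\wedge T_i)$, with $0/0=0$, moves from $1$ to $\hat w_i$ as $t$ increases. When a subject is censored at $y$, its weight $1/\hat G(y-)$ is shared equally among the other $N(y)-1$ subjects at risk. Let $\bar\varphi(y)$ be the average of $\varphi_i$ over the risk set, and let $r=I\{N\ge2\}(1+\eta)N/(N-1)$. Summing the jumps gives
$$\sum_i(\hat w_i-1)\varphi_i=-\sum_i\int r\,(\varphi_i-\bar\varphi)\,\bar G^{-1}dM_i+o_p(\sqrt n).$$
The compensators cancel because $\varphi_i-\bar\varphi$ sums to zero over the risk set. The remainder accounts for a censored last observation, and is at most $O_p(1)\max_i|\varphi_i|/\bar G(Y_i)$.

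Subtract $\sum_i(\psi_i-\varphi_i)$ from this martingale and divide by $\sqrt n$. The predictable variation of the result is
$$\frac1n\int\Big\{(r-1)^2\sum_{i:Y_i\ge y}(\varphi_i-\bar\varphi)^2+N(\bar\varphi-m)^2\Big\}\frac{d\Lambda}{\bar G^2}.$$
Put $\chi=\min(1,n^{-1}\bar H^{-1-2\gamma})$, a nondecreasing function. Since $|r-1|\le2|\eta|+2/N$, Lemma 3 gives $(r-1)^2\le O_p(1)\chi$. Conditioning on the risk set gives
$$E\{N(\bar\varphi-m)^2\}\le\min(1,n\bar H)\,E(\varphi^2\mid T>y).$$
So the variation is at most $O_p(1)$ times a variable whose mean is
$$\lesssim\int\chi(y)E(\varphi^2I\{T>y\})\frac{d\Lambda(y)}{\bar G(y)}\le E\Big\{\frac{\varphi^2}\pi\min\Big(1,\frac{B^2}n\Big)\Big\}.$$
This tends to zero, because $B$ is tight and $\varphi^2/\pi$ is uniformly integrable. By Lenglart's inequality, a martingale with predictable variation $o_p(1)$ is itself $o_p(1)$. □

Write $\Omega=\Sigma_0^{1/2}\Omega_n\Sigma_0^{1/2}$ and $b=\Sigma_0^{1/2}b_n$.

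**Lemma 6.** Equation (3.2) has a unique solution with $I\preceq\Omega\preceq2I$. It satisfies $\|\Omega-I\|+\|b\|\lesssim d/n$ and
$$\|b+n^{-1}E(\|x\|^2x\varepsilon/\pi)\|\lesssim(d/n)^{1+\gamma}.$$

*Proof.* For $I\preceq\Omega\preceq2I$, let $h=x^T\Omega x/n$ and $\Psi(\Omega)=E\{\pi(\pi+h)^{-1}xx^T\}$. By (S.2), $E\{(u^Tx)^2\|x\|^2/\pi\}\lesssim d$. Therefore $\Psi(\Omega)\preceq I$ and
$$\|I-\Psi(\Omega)\|\lesssim d/n,\qquad\|\Psi(\Omega)-\Psi(\Omega')\|\lesssim(d/n)\|\Omega-\Omega'\|.$$
Hence $\Omega\mapsto\Psi(\Omega)^{-1}$ is a contraction of this set into itself, and its fixed point is within $O(d/n)$ of $I$.

Since $E(x\varepsilon)=0$, we have $b=-\Omega E\{x\varepsilon h/(\pi+h)\}$. Take the inner product with any $u$. The remaining claims follow from (S.2) and the bounds
$$\Big|\frac h{\pi+h}-\frac h\pi\Big|\le\Big(\frac h\pi\Big)^{1+\gamma},\qquad\Big|h-\frac{\|x\|^2}n\Big|\le\|\Omega-I\|\frac{\|x\|^2}n.\qquad □$$

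We next treat the true weights by leaving out observations. A ridge of size $1/n$ ensures that the moments we need exist. For a set $J$ of at most two indices, define
$$R_J=\Big(\frac1n\sum_{i\notin J}w_ix_ix_i^T+\frac In\Big)^{-1},\qquad\Delta_J=\frac{R_J}n\sum_{i\notin J}w_ix_i\varepsilon_i,$$
and omit $J$ when it is empty. Always $\|R_J\|\le n$. By Lemma 2, $\|R_J\|\lesssim1$ outside an exponentially unlikely event. So $\|R_J\|$ is tame.

Comparing the ridge criterion at $\Delta_J$ and at $0$ gives $\|\Delta_J\|^2\le\sum_iw_i\varepsilon_i^2$. Use this bound on the unlikely event, and the second moment of $\sum_{i\notin J}w_ix_i\varepsilon_i$ off it. This yields $E\|\Delta_J\|^2\lesssim d/n$.

With $\vartheta_i=(1+w_ix_i^TR_ix_i/n)^{-1}$, the Sherman–Morrison formula gives
$$R=R_i-\frac{\vartheta_iw_i}nR_ix_ix_i^TR_i,\qquad Rx_i=\vartheta_iR_ix_i,\qquad\varepsilon_i-x_i^T\Delta=\vartheta_i(\varepsilon_i-x_i^T\Delta_i).\tag{S.7}$$

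**Lemma 7.** We have $E\|(R_i-I)u\|^2\lesssim d/n$ and
$$u^T(\Delta-b)=\frac1n\sum_iw_i\,u^Tx_i\,\varepsilon_i+o_p(n^{-1/2}).$$

*Proof.* Let $v_i=w_i/(1+w_ix_i^T\Omega x_i/n)$ and $r_i=\varepsilon_i-x_i^Tb$. Since $E(v\mid X,T)=\omega$, equation (3.2) says that
$$E(vxx^T)=\Omega^{-1},\qquad E(vxr)=0.\tag{S.8}$$
Define the finite number $\rho=\sup_{u,u'}[E\{u^T(R_1-\Omega)u'\}^2]^{1/2}$. We have
$$|\vartheta_iw_i-v_i|\le w_i^2\,|x_i^T(R_i-\Omega)x_i|/n.$$
Condition on observation $i$, which is independent of $R_i$, and apply Cauchy–Schwarz. For any tame function $\zeta_i$ of that observation,
$$E|(\vartheta_iw_i-v_i)\,\zeta_i\,u^TR_ix_i|\le\frac\rho nE\Big[w_i^2|\zeta_i|\,\|x_i\|^2\,\big[E\{(u^TR_ix_i)^2\mid x_i\}\big]^{1/2}\Big]\lesssim\frac{\rho d}n.\tag{S.9}$$

We first bound $\rho$. By (S.7), $E\{u^T(R-R_i)u'\}^2\lesssim n^{-2}$. The Efron–Stein inequality [20, Chapter 3] bounds $\operatorname{Var}(u^TRu')$ by the sum of these $n$ terms. Hence $\operatorname{Var}(u^TR_1u')\lesssim1/n$.

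Take expectations in $I=RR^{-1}$, use (S.7) and (S.8), and multiply by $\Omega$ on the right. The result is
$$\Omega-ER_1=n^{-1}E(R)\,\Omega+E\{(\vartheta_1w_1-v_1)R_1x_1x_1^T\}\,\Omega.$$
With (S.9), this gives $\rho\lesssim n^{-1/2}+\rho d/n$. Since $d=o(n)$, we conclude that $\rho\lesssim n^{-1/2}$. Summing over coordinates gives $E\|(R_i-\Omega)u\|^2\le d\rho^2$, and the first claim follows from Lemma 6.

Next, (S.7) and (S.9) give
$$u^T(\Delta-b)=\frac1n\sum_i\vartheta_iw_ir_i\,u^TR_ix_i-\frac{u^TRb}n=\frac1n\sum_iv_ir_i\,u^TR_ix_i+o_p(n^{-1/2}).$$
Put $f_i=v_ir_i\,u^TR_ix_i-w_i\varepsilon_i\,u^Tx_i$. By (S.8), $f_i$ has mean zero given all the other observations. Moreover,
$$|f_i|\le w_i|r_i|\,|u^T(R_i-I)x_i|+w_i|u^Tx_i|\big\{|x_i^Tb|+|\varepsilon_i|\min(1,2w_i\|x_i\|^2/n)\big\}.$$
The minimum tends to zero in probability. The first claim, Lemma 6 and (S.2) therefore give $Ef_i^2\to0$.

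For $j\ne i$, let $f_i^{(j)}$ be $f_i$ with $R_{\{i,j\}}$ in place of $R_i$. It does not involve observation $j$, and it has mean zero given all observations except $i$. Hence
$$E(f_if_j)=E\{(f_i-f_i^{(j)})(f_j-f_j^{(i)})\}.$$
The Sherman–Morrison formula gives
$$|f_i-f_i^{(j)}|\le n^{-1}w_iw_j\,|r_i|\,|u^TR_{\{i,j\}}x_j|\,|x_j^TR_{\{i,j\}}x_i|.$$
The product of the last three factors is $\sqrt d$ times a tame variable. By independence, $E(w_iw_j)^{2+2\gamma}\lesssim1$. So $|E(f_if_j)|\lesssim d/n^2$, and
$$E\Big(\frac1n\sum_if_i\Big)^2\lesssim\frac{Ef_1^2}n+\frac d{n^2}=o(1/n).\qquad □$$

**Proof of Theorem 3.1(ii) and (iii).** Part (iii) is Lemma 6. By (S.6), it suffices to prove (ii) for the unpenalized fit $\theta^\circ$. We do this without (A4) or (A5).

Let $S_w=n^{-1}\sum_iw_ix_ix_i^T$, and define $S_{\hat w}$ likewise. By Lemmas 2 and 3, $\|S_{\hat w}^{-1}\|=O_p(1)$ and $\Delta^{\circ T}S_{\hat w}\Delta^\circ\le n^{-1}\sum_i\hat w_i\varepsilon_i^2=O_p(1)$. Thus $\Delta^\circ$ differs by $O_p(1/n)$ from
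$$\hat\Delta=(S_{\hat w}+I/n)^{-1}\frac1n\sum_i\hat w_ix_i\varepsilon_i.$$
Put $D=\hat\Delta-\Delta$ and $e_i=\varepsilon_i-x_i^T\Delta$. Subtracting the two sets of normal equations gives
$$(S_{\hat w}+I/n)D=\frac1n\sum_iw_i\eta_ie_ix_i,\qquad u^TD=\frac1n\sum_iw_i\eta_i(u^TRx_i)(e_i-x_i^TD).\tag{S.10}$$

By (S.7), $|e_i|\le|\varepsilon_i-x_i^T\Delta_i|$ and $|u^TRx_i|\le|u^TR_ix_i|$. Apply (S.4), and then (S.2) conditionally on the other observations. This yields
$$\frac1n\sum_iw_i\eta_i^2\{e_i^2+(u^TRx_i)^2\}=o_p(n^{-1/2}).$$
Lemma 3 gives $S_w\preceq O_p(1)S_{\hat w}$. Multiply the first identity in (S.10) by $D^T$ and apply Cauchy–Schwarz to obtain $D^TS_wD=o_p(n^{-1/2})$. A second application shows that the term containing $x_i^TD$ in the second identity is $o_p(n^{-1/2})$.

For the other term, write $\varphi_i=u^Tx_i\varepsilon_i$. By (S.7),
$$|(u^TRx_i)e_i-\varphi_i|\le|u^T(R_i-I)x_i|\,|\varepsilon_i-x_i^T\Delta_i|+|u^Tx_i|\,|x_i^T\Delta_i|+(1-\vartheta_i^2)|\varphi_i|.$$
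Multiply by $w_iB_i$ and take expectations. The first two terms contribute
$$\lesssim E\{\|(R_i-I)u\|(1+\|\Delta_i\|)\}+E\|\Delta_i\|\to0.$$
The third contributes $o(1)$ by uniform integrability, since $E(1-\vartheta_i)\lesssim d/n$. By (S.4), therefore, $u^TD=n^{-1}\sum_iw_i\eta_i\varphi_i+o_p(n^{-1/2})$. Adding Lemma 7 gives
$$u^T(\Delta^\circ-b)=\frac1n\sum_i\hat w_i\varphi_i+o_p(n^{-1/2}).$$
Take $u$ proportional to $\Sigma_0^{-1/2}a$, whose norm is bounded above and away from zero. Lemma 5 and Lyapunov's theorem complete the proof. □

**Proof of Corollary 3.2.** By Lemma 5, $\sigma_a$ is bounded above and away from zero. Theorem 3.1(ii) then shows that (3.3) is equivalent to $\sqrt n\,a^Tb_n\to0$. By part (iii), this holds when $s=o(\sqrt n)$. If $\|x\|^2/d\to1$ in probability, uniform integrability gives $E\{\|x\|^2\varphi_a/(d\pi)\}=\mu_a+o(1)$. Part (iii) then gives the stated expansion and the converse. □

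**Proof of Theorem 3.3.** Apply Lemma 1 to each half-sample with $\theta^\circ=\theta^*$. Lemmas 2–4 verify its conditions and give $\|g_{A_0}\|^2=O_p(d/n)$. By (S.3),
$$\|\hat\theta^{(k)}-\theta^*\|=O_p(\sqrt{d/n}).$$
This step does not use $n^2\lambda/s^2\to\infty$.

Let $\epsilon_n=(d/n)^{1/4}$. For $i\in I_k$, put $z_i=Z_i^T(\hat\theta^{(3-k)}-\theta^*)$ if $\|\hat\theta^{(3-k)}-\theta^*\|\le\epsilon_n$, and $z_i=0$ otherwise. Then $z_i/\epsilon_n$ is tame. With probability tending to one, the noise $\nu_i=\tilde Y_i-Z_i^T\theta^*$ satisfies
$$\nu_i=\nu_i^0+w_i\eta_i(\varepsilon_i-z_i),\qquad\nu_i^0=w_i\varepsilon_i-(w_i-1)z_i,$$
where $\eta_i$ is computed within the half containing $i$.

Let $\mathcal F_k$ be generated by all the covariates and the data outside $I_k$. Given $\mathcal F_k$, the variables $\nu^0_i$, $i\in I_k$, are independent and centred. All sums below are bounded on each half separately.

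We use (S.5) with $W_i=1$. Let $S=n^{-1}\sum_ix_ix_i^T$ and $c_j=n^{-1}\sum_i\xi_{ij}x_i-E(\xi_jx)$. The left side of (S.5) becomes
$$\frac1n\sum_i(\xi_{ij}-h_{ij})\nu_i,\qquad h_{ij}=c_j^TS^{-1}x_i.\tag{S.11}$$
Let $S_{-i}$ and $c_{j,-i}$ omit the $i$th summand. By (F1) with $t=3L$, with probability tending to one we have, for all $i$ and $j$,
$$S_{-i}\succeq I/2,\qquad\|c_{j,-i}\|\lesssim\sqrt{(d+L)/n},\qquad\|x_i\|^2\lesssim d+L.$$
This event depends only on the covariates. Set all $h_{ij}$ to zero outside it. On it, the Sherman–Morrison formula gives
$$|h_{ij}|\le|c_{j,-i}^TS_{-i}^{-1}x_i|+2|\xi_{ij}|\,\|x_i\|^2/n.$$
Since $(S_{-i},c_{j,-i})$ is independent of $x_i$, each $h_{ij}$ has sub-Gaussian norm $\lesssim\sqrt{(d+L)/n}$. In particular $\max_{i,j}|h_{ij}|=O_p(\sqrt{L(d+L)/n})$.

For part (i), we bound (S.11) uniformly in $j$, in three pieces. First, Lemma 4(a), applied conditionally on the other half, gives
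$$\max_j\Big|\frac1n\sum_i\xi_{ij}\nu_i^0\Big|=O_p(\sqrt{L/n}).$$
Second, symmetrization and the maximal inequality for Rademacher sums give
$$E\Big\{\max_j\Big|\frac1n\sum_{i\in I_k}h_{ij}\nu^0_i\Big|\ \Big|\ \mathcal F_k\Big\}\lesssim\frac{\sqrt L}n\max_{i,j}|h_{ij}|\ E\Big\{\Big(\sum_{i\in I_k}(\nu^0_i)^2\Big)^{1/2}\Big|\ \mathcal F_k\Big\}=O_p\Big(\frac{L\sqrt{d+L}}n\Big).$$
Third, the terms containing $\eta_i$ are $O_p(\sqrt{L/n})$, by (S.4) and $\max_{i,j}|\xi_{ij}-h_{ij}|=O_p(\sqrt L)$.

Since $L^2=o(n)$, (S.11) is $O_p(\sqrt{L/n}+L\sqrt d/n)=o_p(\sqrt\lambda)$, uniformly in $j$. Also $n^{-1}\sum_i\nu_i^2=O_p(1)$ by Lemma 3. Lemmas 1 and 2 now give (S.6) for $\tilde\theta$, where $\theta^\circ$ is the least squares fit of $\tilde Y$ on $A_0$. This proves (i).

For part (ii), use (S.11) with the single form $\xi=u^Tx$, and write $h_i$ for the corresponding $h_{ij}$. Then $u^T\Delta^\circ=n^{-1}\sum_i(\xi_i-h_i)\nu_i$. Conditional centring and (S.2) give
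$$E\Big(\frac1n\sum_{i\in I_k}h_i\nu_i^0\Big)^2\lesssim\frac{d+L}{n^2},\qquad E\Big(\frac1n\sum_{i\in I_k}\xi_i(w_i-1)z_i\Big)^2\lesssim\frac{\epsilon_n^2}n.$$
By (S.4) and (S.2),
$$\frac1n\sum_iw_i|\eta_i|\big\{|h_i||\varepsilon_i-z_i|+|\xi_iz_i|\big\}=O_p(n^{-1/2})\Big(\sqrt{\tfrac{d+L}n}+\epsilon_n\Big).$$
All these sums are therefore $o_p(n^{-1/2})$. Applying Lemma 5 to each half,
$$u^T\Delta^\circ=\frac1n\sum_{k=1}^2\sum_{i\in I_k}\hat w_i^{(k)}\,u^Tx_i\,\varepsilon_i+o_p(n^{-1/2})=\frac1n\sum_{i=1}^n\psi_i+o_p(n^{-1/2}).$$
Take $u$ proportional to $\Sigma_0^{-1/2}a$. Lyapunov's theorem and (S.6) give (ii). □
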